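\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Cc{\mathcal{C}}
\def\Mc{\mathcal{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Span}{span}

\title{A Converse to the Martingale Version of Brenier's Theorem for Analytic Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On the real line, the Fr\'echet-Hoeffding coupling and the left-curtain martingale coupling are each optimal for a whole class of payoffs, whose linear span is dense. We determine which constraints $\E[u(X,Y)|X]=0$ admit such a class. For analytic $u$ on a compact rectangle, under a Haar condition and an interiority condition, there are only two cases: no constraint, and the martingale-type constraint $\E[s(Y)|X]=m(X)$ with $s$ monotone. For every $k\ge2$, we also construct smooth marginals and $k$ prescribed conditional moments for which no open set of smooth payoffs has a common optimal martingale. If the two conditions are dropped and the property is required for every right-hand side, exactly one further family of analytic constraints appears, in which $s$ takes each value at most twice. It includes the case where $\E[Y^2|X]$ is prescribed.
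\end{abstract}

\section{Introduction}

Martingale optimal transport was introduced in \cite{BHP,GHT} in order to compute model-independent bounds for derivatives. Given the laws of an asset price at two dates, one maximizes $\E[c(X,Y)]$ over the joint laws such that $\E[Y|X]=X$. Beiglb\"ock and Juillet \cite{BJ} discovered a canonical such law, the left-curtain coupling. Henry-Labord\`ere and Touzi \cite{HT} described it explicitly and proved, under regularity and integrability conditions, that it is optimal for all payoffs with $c_{xyy}>0$. Their martingale version of Brenier's theorem parallels the optimality of the Fr\'echet-Hoeffding coupling for all payoffs with $c_{xy}>0$. In both results, the worst-case model can be computed before the payoff is known.

This property has since been established in many settings. See \cite{BNT,HN} for general marginals, \cite{BJ2} for other orderings of the initial mass, \cite{NS} for supermartingales, \cite{NST} for several periods, and \cite{NW} for a directional constraint. On the other hand, duality and monotonicity principles are available for general linear constraints \cite{Zaev,BG}, and conditional moment constraints are studied in \cite{CCG,CMS}. It is then natural to ask how far the theorem of \cite{HT} extends to constraints of the form $\E[u(X,Y)|X]=0$.

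There is an obvious candidate. The condition $c_{xyy}>0$ is justified in \cite{HT} by its invariance under the addition of payoffs whose price is fixed by the constraints. If the conditional variance is prescribed as well, the same reasoning leads to $c_{xyyy}>0$, and one expects a canonical trinomial model to succeed the monotone map and the binomial left-curtain.

Our first contribution is to show that this expectation is false, and that no other sufficiently rich class of payoffs can replace $\{c_{xyyy}>0\}$. We call a family of payoffs a \emph{Brenier class} if its linear span is dense and it has a common maximizer for all admissible marginals, the first one being atomless. We work with analytic constraints on a compact rectangle. Under a Haar condition and an interiority condition, we prove that

- two or more conditional moment constraints never admit a Brenier class,

- a single constraint admits one if and only if it can be written as $\E[s(Y)|X]=m(X)$.

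\noindent For $k\ge2$ polynomial moments, we give one pair of smooth marginals, with suitable moments, for which every open set of smooth payoffs fails to have a common maximizer. Each smooth payoff with $\partial_x\partial_y^{k+1}c>0$ still has a unique maximizer, carried by $k+1$ graphs, but it depends on the payoff.

We next remove the Haar and interiority conditions, and let the right-hand side of the constraint vary with the marginals. The classification then contains one additional family, to our knowledge new: a function $s(Y)$ may be constrained as long as $s$ takes no value three times.

Section \ref{sect:known} recalls the two known theorems. Section \ref{sect:main} states the converse, and gives an example with three initial points which can be checked by hand. Section \ref{sect:general} deals with non-monotone constraints. The proofs are collected in Section \ref{sect:proofs}, except for the bound on the number of graphs, which is given in Section \ref{sect:graphs}.

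\section{The Classical and the Martingale Brenier Theorems}
\label{sect:known}

Throughout the paper, $I$ and $J$ are compact intervals with non-empty interior, and $(X,Y)$ is the canonical pair on $I\times J$. We write $\P(f):=\int f\,d\P$, also for signed measures. Let $\mu$ and $\nu$ be probability measures on $I$ and $J$.

\begin{Theorem}\label{thm:known}
{\rm (i) (\cite{RR}, Section 3.1)} The Fr\'echet-Hoeffding coupling maximizes $\P(c)$ among the couplings of $\mu$ and $\nu$, for every smooth $c$ with $c_{xy}>0$.
\\
{\rm (ii) (\cite{BJ,HT}; \cite{BNT}, Corollary 9.4)} If $\mu$ is smaller than $\nu$ in convex order, the left-curtain coupling maximizes $\P(c)$ among their martingale couplings, for every smooth $c$ on $\R^2$ with $c_{xyy}>0$.
\end{Theorem}

For atomless $\mu$, these couplings are carried by one and two graphs, respectively. The first problem is unchanged when $a(x)+b(y)$ is added to $c$, and the second one also tolerates a term $h(x)y$. The operators $\partial_x\partial_y$ and $\partial_x\partial_y^2$ annihilate exactly these functions. When $\E[Y^j|X]$ is prescribed for $1\le j\le k$, the corresponding Spence-Mirrlees condition is
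\begin{equation}\label{SMk}
\partial_x\partial_y^{k+1}c>0 .
\end{equation}

\section{Transport under Conditional Moment Constraints: Main Results}
\label{sect:main}

\subsection{Problem formulation}

Let $k\ge0$ and $u=(u_1,\ldots,u_k):I\times J\to\R^k$. We set
$$
u_0:=1,\qquad r:=k+1,\qquad V_x:=\Span\{u_0(x,\cdot),\ldots,u_k(x,\cdot)\}.
$$
In financial terms, $V_x$ is the space of claims on $Y$ whose price in the state $X=x$ is specified. The following assumption is in force in the whole paper.

\begin{Assumption}\label{ass:analytic}
The map $u$ is real-analytic on a neighborhood of $I\times J$, and $\dim V_x=r$ for all $x\in I$.
\end{Assumption}

For a bounded Borel map $m:I\to\R^k$, define
$$
\Mc_u(\mu,\nu;m):=\big\{\P:\ X\sim_\P\mu,\ Y\sim_\P\nu,\ \E^\P[u(X,Y)|X]=m(X)\big\},
$$
and let $\Mc_u(\mu,\nu):=\Mc_u(\mu,\nu;0)$. We say that two finite positive measures \emph{have the same data} if they have the same marginals and give the same integral to $h(x)u(x,y)$ for every continuous $h$. The non-empty sets $\Mc_u(\mu,\nu;m)$ are the classes of probability measures for this relation. In particular, they are convex and weakly compact.

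A \emph{payoff} is a continuous function $c$ on $I\times J$ with a continuous partial derivative $c_x$. We set $\|c\|:=\|c\|_\infty+\|c_x\|_\infty$. A family of payoffs is \emph{total} if its linear span is dense in $C(I\times J)$ for the uniform norm.

\begin{Definition}\label{def:Brenier}
A Brenier class for $u$ is a total family $\Cc$ of payoffs such that, whenever $\mu$ is atomless and $\Mc_u(\mu,\nu)\ne\emptyset$, some element of $\Mc_u(\mu,\nu)$ maximizes $\P(c)$ simultaneously for all $c\in\Cc$.
\end{Definition}

Totality rules out trivial choices such as a single payoff, and it implies that the common maximizer is unique. Every non-empty open subset of $C^\infty(I\times J)$ is total. This applies to the class defined by \eqref{SMk}.

We say that a set $S\subset J$ is \emph{surrounding at $x$} if $0$ is an interior point of the convex hull of $u(x,S)\subset\R^k$. A finite surrounding set remains so when $x$ and its points are slightly moved, or when points are added.

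\begin{Assumption}\label{ass:Haar}
For all $x\in I$:
\\
{\rm (i) (Haar condition)} every non-zero element of $V_x$ has at most $k$ zeros in $J$, counted with multiplicity;
\\
{\rm (ii) (interiority)} $J$ is surrounding at $x$.
\end{Assumption}

For $k=1$, this means that $u(x,\cdot)$ has a non-vanishing derivative and changes sign. Condition (i) holds for polynomial moments of orders $1,\ldots,k$. It also holds for $V_x=\Span\{1,y,\ln y\}$ with $J\subset(0,\infty)$, that is, for a martingale with prescribed forward prices of the log-contract.

\subsection{A converse to the martingale Brenier Theorem}

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{ass:analytic} and \ref{ass:Haar}, a Brenier class for $u$ exists if and only if either $k=0$, or $k=1$ and
$$
u(x,y)=a(x)\big(s(y)-m(x)\big)
$$
for some functions $a,s,m$ such that $a$ and $s'$ do not vanish.
\end{Theorem}

The marginals which disqualify a given family depend on that family. For polynomial moments, one choice of smooth marginals disqualifies all open families at once.

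\begin{Theorem}\label{thm:smooth}
Let $k\ge2$, $I=J=[0,1]$, and $u_j(x,y)=(y-x)^j$ for $1\le j\le k$. There exist $\mu,\nu$ with $C^\infty$ densities, and a bounded Borel map $m$ with $m_1=0$, such that $\Mc_u(\mu,\nu;m)\neq\emptyset$ and no non-empty open subset of $C^\infty([0,1]^2)$ has a common maximizer in $\Mc_u(\mu,\nu;m)$.
\end{Theorem}

Since $m_1=0$, all the measures in this statement are martingale laws. The next result describes what remains true for an individual payoff.

\begin{Proposition}\label{prop:single}
{\rm (i)} Let $V_x$ be the space of polynomials of degree at most $k$ for all $x$, and let $c$ be smooth and satisfy \eqref{SMk}. If $\mu$ is atomless and $\Mc_u(\mu,\nu;m)\ne\emptyset$, then $c$ has a unique maximizer in this set, and its conditional laws given $X$ have at most $k+1$ support points, $\mu$-a.e.
\\
{\rm (ii)} Let Assumption \ref{ass:Haar} hold, with $k\ge2$ and $V_x$ independent of $x$. For every continuous function $c$, there exist $\mu$ and $\nu$, supported on at most $3$ and $k+3$ points respectively, such that $c$ has several maximizers in $\Mc_u(\mu,\nu)$.
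\end{Proposition}

\begin{Remark}[Scope]
Our negative results assert the existence of bad marginals. Particular marginals may still admit a common maximizer. We do not treat inequality constraints, nor non-analytic ones such as the forward price of a single call.
\end{Remark}

\subsection{Comparison with earlier work}

\begin{enumerate}
\item Beiglb\"ock and Juillet \cite[Section 7]{BJ} bound the number of graphs by counting intersections with affine functions, and show that the martingale problem for $(y-x)^4$ may have several solutions. Proposition \ref{prop:single} (i) is an adaptation of their ideas. Part (ii) is of a different nature, since it applies to every continuous payoff.

\item Nutz, Stebegg and Tan \cite[Example 6.10]{NST} give three marginals for which no martingale is left-monotone from the first date to both later dates. This excludes a common maximizer for a given family of payoffs. Theorem \ref{thm:main} concerns two dates, and excludes all total families.

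\item Kolotilin, Corrao and Wolitzky \cite{KCW} consider one nonlinear constraint $\E[u(X,Y)|X]=0$, with the law of $X$ left free. They obtain binomial solutions from a determinant condition, and nested supports under further conditions. The class $\Cc_s$ of Section \ref{sect:general} is defined by a determinant of a similar kind.

\item The proofs use classical tools: zero counting for Chebyshev systems \cite{KS}, and Gale diagrams \cite[Chapter 6]{Ziegler}. The underlying combinatorial distinction goes back to Davenport and Schinzel \cite{DS}. An upper envelope of $n$ functions, any two of which meet at most $r$ times, has at most $r(n-1)$ breakpoints if $r\le2$, and may have more if $r\ge3$. In our setting an excess breakpoint produces a second optimal plan. The task is to create one for an arbitrary payoff, while respecting the prescribed moments.
\end{enumerate}

\subsection{Some examples}

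\begin{Example}[Martingales with constant conditional variance]\label{ex:variance}
Let $I=[-1,1]$, $J=[-4,4]$, and impose $\E[Y|X]=X$ and $\E[(Y-X)^2|X]=7$. For $|t|\le1/3$, define $\P_t$ by dividing the following table by $24$:
$$
\begin{array}{r|ccccc}
 & y=-4 & y=-2 & y=0 & y=2 & y=4\\ \hline
x=-1 & 3-t & 1+3t & 1-3t & 3+t & 0\\
x=0 & 1+t & 3-2t & 0 & 3+2t & 1-t\\
x=1 & 0 & 3-t & 1+3t & 1-3t & 3+t
\end{array}
$$
Both constraints hold, and the marginals do not depend on $t$. The functions
$$
f_{\pm1}(y):=\pm y(y^2-4),\qquad f_0(y):=4(y^2-4)
$$
are of the form $f_x(y)=xy^3-v_x(y)$, with $v_x$ of degree at most two. Hence $xy^3\le\max_if_i(y)+v_x(y)$ for $x\in\{-1,0,1\}$, with equality at all the entries of the table except the three zeros. The price of the right-hand side is fixed by the constraints. Therefore every $\P_t$ maximizes $\E[XY^3]$. Let $A$ be the maximal value.

The payoffs $c_\pm(x,y):=(x\pm x^2/4)y^3$ both satisfy $c_{xyyy}>0$. Since $\E^{\P_t}[X^2Y^3]=4t$, the upper bound of each of them is at least $A+1/3$. Their average is $xy^3$, whose upper bound is $A$. So no model is optimal for both.
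\end{Example}

\begin{Example}[Nonlinear martingales]
Let $I\subset{\rm int}(J)$ and $u(x,y)=U(y-x)$, where $U$ is analytic on $\R$, $U(0)=0$ and $U'>0$. The constraint says that an agent with utility $U$ is indifferent to buying the asset at the price $X$. By Theorem \ref{thm:main}, a Brenier class exists if and only if $V_x$ is independent of $x$. This forces $U'\in\Span\{1,U\}$. Hence a Brenier class exists exactly when $U(z)$ is a multiple of $z$, or of $e^{\lambda z}-1$ for some $\lambda\neq0$.
\end{Example}

\section{Non-monotone Constraints}
\label{sect:general}

We now drop Assumption \ref{ass:Haar}, and regard $m$ as part of the market data. A \emph{strong Brenier class} is a total family of payoffs which has a common maximizer in every non-empty set $\Mc_u(\mu,\nu;m)$ with $\mu$ atomless. A function is \emph{at most two-to-one} if it takes each value at most twice on $J$.

\begin{Theorem}\label{thm:general}
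Under Assumption \ref{ass:analytic}, a strong Brenier class exists if and only if either $k=0$, or $k=1$ and $V_x=\Span\{1,s\}$ for all $x\in I$, where $s$ is independent of $x$ and at most two-to-one.
\end{Theorem}

In the second case, the class can be written down. For a function $f$ on $J$, let
$$
D_f(y_1,y_2,y_3):=\det\begin{pmatrix}1&s(y_1)&f(y_1)\\1&s(y_2)&f(y_2)\\1&s(y_3)&f(y_3)\end{pmatrix},
$$
and let $\Cc_s$ be the convex cone of payoffs $c$ such that
$$
D_{c_x(x,\cdot)}(y_1,y_2,y_3)>0\quad\mbox{for all } x\in I \mbox{ and } y_1<y_2<y_3 \mbox{ in } J.
$$
For $s(y)=y$ this is the strict convexity of $c_x(x,\cdot)$, that is, the martingale Spence-Mirrlees condition. We write $\Mc_s$ for $\Mc_u$ when $u(x,y)=s(y)$.

\begin{Theorem}\label{thm:folded}
Let $s$ be analytic and at most two-to-one. Then:
\\
{\rm (i)} $\Cc_s$ is total;
\\
{\rm (ii)} every non-empty set $\Mc_s(\mu,\nu;m)$ contains exactly one measure $\P_*$ which is optimal for all $c\in\Cc_s$;
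\\
{\rm (iii)} if $\mu$ is atomless, the conditional laws of $\P_*$ given $X$ have at most two support points, $\mu$-a.e.
\end{Theorem}

For monotone $s$, the measures $\P_*$ correspond, after a change of variable, to the shadow couplings of \cite{BJ2}. The new case is that of a function with turning points. Our proof goes through a discretization, and does not give formulas for the two graphs.

\begin{Example}[Prescribed conditional second moment]
Let $s(y)=-y^2$ and $J=[-1,1]$. For $c(x,y)=xy$, the determinant $D_{c_x}$ is the Vandermonde determinant. Hence $xy\pm\eps p\in\Cc_s$ for every polynomial $p$ and all small $\eps$. As $\P_*$ maximizes these two payoffs, any maximizer of $\E[XY]$ gives $p$ the same integral as $\P_*$. Thus, given the marginals and $\E[Y^2|X]$, there is a unique coupling with maximal covariance, and it is optimal for all of $\Cc_s$. It reduces to the Fr\'echet-Hoeffding coupling whenever the latter satisfies the constraint.
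\end{Example}

\section{Proofs of the Main Results}
\label{sect:proofs}

\subsection{Obstructions}

We first isolate the mechanism of Example \ref{ex:variance}. Let $c$ be continuous, let $x_1,\ldots,x_n\in I$ be distinct, and let $S_1,\ldots,S_n\subset J$ be finite. The set $\Gamma=\bigcup_i\{x_i\}\times S_i$ is a \emph{contact set} for $c$ if there are $v_i\in V_{x_i}$ such that the functions $f_i:=c(x_i,\cdot)-v_i$ satisfy
$$
f_i=\max_{l\le n}f_l\quad\mbox{on } S_i,\qquad i=1,\ldots,n.
$$
Then $c(x_i,y)\le\max_lf_l(y)+v_i(y)$ for all $y$, with equality on $\Gamma$. Integration gives the weak duality inequality
\begin{equation}\label{weak}
\Q(c)\le\P(c)\quad\mbox{if $\P$ is carried by $\Gamma$ and $\Q$ has the same data as $\P$.}
\end{equation}

An \emph{exchange} on $\Gamma$ is a non-zero signed measure $\sigma=\sum_i\delta_{x_i}\otimes\sigma_i$, carried by $\Gamma$, such that $\sum_i\sigma_i=0$ and each $\sigma_i$ annihilates $V_{x_i}$. An \emph{obstruction} for $c$ is a contact set together with an exchange. It is \emph{balanced} if each $S_i$ is surrounding at $x_i$.

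Given a balanced obstruction, we may add to $|\sigma_i|$ a positive measure on $S_i$ which makes the integral of $u(x_i,\cdot)$ vanish. After normalizing, we obtain a probability measure $\P$ on $\Gamma$ and a non-zero multiple of $\sigma$, still denoted by $\sigma$, such that
\begin{equation}\label{twoplans}
\P\pm\sigma\in\Mc_u(\mu,\nu),\quad\mbox{where $\mu,\nu$ are the marginals of $\P$.}
\end{equation}
Both measures maximize $c$ by \eqref{weak}, and in particular $\sigma(c)=0$.

We next pass to atomless marginals. A \emph{mixture} of a total family $\Cc$ is a payoff $c=\sum_nt_nc_n$, where $(c_n)$ is a total sequence in $\Cc$, all $t_n$ are positive, and $\sum_nt_n\|c_n\|<\infty$. Mixtures exist because $C(I\times J)$ is separable.

\begin{Lemma}\label{lem:obstruction}
A mixture of a Brenier class has no balanced obstruction. A mixture of a strong Brenier class has no obstruction.
\end{Lemma}

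\begin{proof}
Let $(\Gamma,\sigma)$ be an obstruction for $c=\sum_n t_nc_n$, assumed balanced for the first claim.

(i) We spread $\sigma$ in the variable $x$. Choose a finite set $S\supset\bigcup_iS_i$ such that restriction to $S$ is injective on each $V_{x_i}$. Choose disjoint compact intervals $N_i\subset I$, neighborhoods of $x_i$ in $I$, such that this injectivity holds for all $x\in N:=\bigcup_iN_i$. In the balanced case, we also require $S_i$ to be surrounding at all $x\in N_i$.

Identify the signed measures on $S$ with $\R^S$. The orthogonal projection $\Pi_x$ onto the annihilator $V_x^\perp\subset\R^S$ is continuous in $x\in N$. Let $\zeta_i^\delta$ be the uniform probability density on $N_i\cap[x_i-\delta,x_i+\delta]$, and set $\tau^\delta_x:=\sum_i\zeta_i^\delta(x)\Pi_x\sigma_i$. Then $\int_N\tau_x^\delta dx\to\sum_i\sigma_i=0$ as $\delta\to0$.

Consider the linear map $\Lambda\tau:=\int_N\tau_xdx$ on the space of bounded Borel families $\tau_x\in V_x^\perp$. Its range is finite-dimensional, so it has a bounded linear right inverse $\Lambda^{-}$ on this range. The family $\sigma^\delta:=\tau^\delta-\Lambda^{-}\Lambda\tau^\delta$ satisfies
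\begin{equation}\label{spread}
\sigma_x^\delta\in V_x^\perp,\qquad\int_N\sigma^\delta_xdx=0,\qquad
\int_N\Big|\sigma_x^\delta-\sum_i\zeta_i^\delta(x)\sigma_i\Big|(S)\,dx\longrightarrow0 .
\end{equation}
We also write $\sigma^\delta$ for the measure $dx\,\sigma_x^\delta(dy)$, which converges weakly to $\sigma$.

(ii) Define $\P^\delta:=dx\,(|\sigma_x^\delta|+R_x^\delta)(dy)$ on $N\times S$. For the second claim, we take $R^\delta=0$. For the first claim and $x\in N_i$, we take for $R_x^\delta$ the positive measure on $S_i$ of least Euclidean norm such that $(|\sigma_x^\delta|+R_x^\delta)(u(x,\cdot))=0$. It is Borel in $x$. Its mass is at most a constant times that of $|\sigma_x^\delta|$, since the convex hulls of the sets $u(x,S_i)$, $x\in N_i$, contain a common ball around $0$.

By \eqref{spread}, the masses of $\P^\delta$ stay bounded and bounded away from zero as $\delta\to0$, and every weak limit point is carried by $\Gamma$. The positive measures $\P^\delta\pm\sigma^\delta$ have the same data as $\P^\delta$, and their first marginal is absolutely continuous. Applying the definition of a (strong) Brenier class after normalization, we find $\Q^\delta$ with these data such that
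$$
\Q^\delta(c_n)\ge\P^\delta(c_n)+|\sigma^\delta(c_n)|\quad\mbox{for all }n .
$$
Let $(\P,\Q)$ be a limit point of $(\P^\delta,\Q^\delta)$. These two measures have the same data, and
$$
\Q(c)\ge\P(c)+\sum_nt_n|\sigma(c_n)|>\P(c),
$$
because $\sigma\ne0$ and $(c_n)$ is total. This contradicts \eqref{weak}.
\end{proof}

\subsection{Choice of the nodes}

A set of $d$ points is \emph{unisolvent} for a $d$-dimensional space of functions if arbitrary values on it can be interpolated in that space. For a space of analytic functions, the unisolvent $d$-tuples form an open dense set, since the interpolation determinant is analytic and not identically zero. Under the Haar condition, any $r$ distinct points are unisolvent for $V_x$.

\begin{Lemma}\label{lem:nodes}
Let Assumption \ref{ass:Haar} hold, $k\ge1$ and $x\in I$.
\\
{\rm (i)} Some set of $r$ points is surrounding at $x$.
\\
{\rm (ii)} If $k\ge2$, there is a set $S$ of $r+2$ points such that $S\setminus\{y\}$ is surrounding at $x$ for at least five points $y\in S$.
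\end{Lemma}

\begin{proof}
Write $\gamma:=u(x,\cdot)$. By interiority, $0$ lies in the convex hull of $\gamma(J')$ for some compact interval $J'\subset{\rm int}(J)$. Fenchel's theorem \cite{Fenchel} states that a point of the convex hull of a compact connected subset of $\R^k$ is a convex combination of at most $k$ of its points. Hence
\begin{equation}\label{representation}
\sum_{j=1}^pa_j\big(1,\gamma(w_j)\big)=(1,0)
\end{equation}
for some $p\le k$, some weights $a_j>0$ and distinct interior points $w_j$.

We claim that $2p>k$. Otherwise there is a non-zero $v=v_0+\xi\cdot\gamma\in V_x$ with a double zero at each $w_j$ and a zero of order $k-2p$ at the left end of $J$, as these are $k$ linear conditions. By the Haar condition, there are no other zeros and these multiplicities are exact, so $v$ does not change sign. By \eqref{representation}, $v_0=0$. This contradicts interiority.

The left-hand side of \eqref{representation} is then a submersion at $(a,w)$. Indeed, a linear form which annihilates the range of its differential defines an element of $V_x$ with $p$ double zeros, which must vanish. We can therefore add $k-p$ new interior points with small positive weights, and restore \eqref{representation} by a small change of $(a,w)$. So we assume that $p=k$.

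Let $q\in V_x$ be non-zero and vanish at $w_1,\ldots,w_k$. It changes sign at each of these points, and $q=\xi\cdot\gamma$ for some $\xi$ by \eqref{representation}. We use the following observation.

\smallskip
$(*)$ \emph{If $q(e)\neq0$, and $w$ is close enough to $w_j$ with $q(w)q(e)<0$, then the set $\{w,e\}\cup\{w_l:l\ne j\}$ is surrounding.}
\smallskip

\noindent Indeed, the images of these $r$ points under $\gamma$ are affinely independent. As $w\to w_j$, the barycentric coordinates of $0$ converge to $a_1,\ldots,a_k$, and to $0$ for the point $e$. The first $k$ are thus positive. The coordinates of $w$ and $e$ satisfy $b_wq(w)+b_eq(e)=0$, so $b_e>0$ as well. This proves $(*)$, and hence (i).

For (ii), fix $e$ with $q(e)>0$. For $j=1,2$, choose $w_j'$ near $w_j$, with $q(w_j')<0$, as in $(*)$. The two sets $\{w_j',e\}\cup\{w_l:l\ne j\}$ are surrounding. So are the two sets $\{w_1,\ldots,w_k,w_j',e\}$, which contain them. Now replace $w_1$ by a nearby point $\tilde w_1$ with $q(\tilde w_1)>0$. If it is close enough, these four sets remain surrounding. Moreover $\{\tilde w_1,w_2,\ldots,w_k,w_1'\}$ is surrounding, by $(*)$ with $w_1'$ in the role of $e$. Consequently,
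$$
S:=\{\tilde w_1,w_2,\ldots,w_k,w_1',w_2',e\}
$$
remains surrounding after the removal of any one of $\tilde w_1$, $w_2$, $w_1'$, $w_2'$, $e$.
\end{proof}

\subsection{Two or more constraints}

\begin{Lemma}\label{lem:three}
Let $k\ge2$ and $V_x=V$ for all $x$. Every continuous $c$ has an obstruction involving at most three values of $x$ and at most $k+3$ values of $y$. Under Assumption \ref{ass:Haar}, it can be chosen balanced.
\end{Lemma}

\begin{proof}
Choose a set $S\subset J$ of $r+2\ge5$ points, any $r$ of which are unisolvent for $V$. Choose also a subset $S_0\subset S$ of five points, and a non-trivial interval $I_0\subset I$. Under Assumption \ref{ass:Haar}, Lemma \ref{lem:nodes} allows us to make these choices so that $S\setminus\{y\}$ is surrounding at $x$ for all $y\in S_0$ and $x\in I_0$. The obstructions found below are then balanced.

The quotient of $\R^S$ by the restrictions of elements of $V$ is a plane. Let $z(x)$ be the class of $c(x,\cdot)$ in this plane, and $g_y$ the class of $\mathbf 1_{\{y\}}$. Any two of the vectors $g_y$ are independent, because a non-zero element of $V$ cannot vanish at $r$ points of $S$. The annihilator $V^\perp\subset\R^S$ is also a plane. For each $y\in S$, it contains a non-zero measure $\sigma^y$ carried by $S\setminus\{y\}$.

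Suppose that for some distinct $x_i\in I_0$, some $y_i\in S_0$ and some $\eps_i\ge0$,
\begin{equation}\label{rays}
z(x_i)+\eps_ig_{y_i}\quad\mbox{does not depend on } i .
\end{equation}
Let $\psi\in\R^S$ represent this class. There are $v_i\in V$ such that $c(x_i,\cdot)-v_i=\psi-\eps_i\mathbf 1_{\{y_i\}}$ on $S$. Hence $\bigcup_i\{x_i\}\times(S\setminus\{y_i\})$ is a contact set. We distinguish two cases.

\smallskip
\noindent\emph{Case 1: $z(x')-z(x)\in\R g_y$ for some $x\ne x'$ in $I_0$ and some $y\in S_0$.} Then \eqref{rays} holds for these two points, with $y_1=y_2=y$. The measure $(\delta_x-\delta_{x'})\otimes\sigma^y$ is an exchange on the resulting contact set.

\smallskip
\noindent\emph{Case 2: otherwise.} The five continuous functions $x\mapsto\det(z(x),g_y)$, $y\in S_0$, are injective on $I_0$, hence strictly monotone. Three of them have the same direction of monotonicity.

Fix $x_1<x_3$ in $I_0$. The three corresponding vectors $g_y$ lie strictly on the same side of the line spanned by $z(x_3)-z(x_1)$. We can thus choose affine coordinates, and label the three nodes $y_1,y_2,y_3$, so that
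$$
z(x_1)=(0,0),\qquad z(x_3)=(1,0),\qquad g_{y_i}\in(0,\infty)\cdot(\theta_i,1),\qquad\theta_1>\theta_2>\theta_3 .
$$
Let $\lambda_i(z^1,z^2):=z^1-\theta_iz^2$. Each function $\lambda_i(z(x))$ is strictly monotone, so it increases from $0$ to $1$ on $[x_1,x_3]$. With $t:=1/(\theta_1-\theta_3)>0$, set
$$
p:=z(x_1)+t(\theta_1,1)=z(x_3)+t(\theta_3,1).
$$
Since $\lambda_2(p)=t(\theta_1-\theta_2)\in(0,1)$, there is $x_2\in(x_1,x_3)$ with $\lambda_2(z(x_2))=\lambda_2(p)$. This means that $p=z(x_2)+\eps(\theta_2,1)$ for some $\eps\in\R$. Applying $\lambda_1$, we get
$$
\eps\,(\theta_1-\theta_2)=\lambda_1(z(x_2))>0 .
$$
So \eqref{rays} holds for $x_1,x_2,x_3$. Finally, the three measures $\sigma^{y_i}$ lie in the plane $V^\perp$, and therefore satisfy a non-trivial relation $\sum_ib_i\sigma^{y_i}=0$. The required exchange is $\sum_ib_i\,\delta_{x_i}\otimes\sigma^{y_i}$.
\end{proof}

For the martingale constraint there would be only four nodes, and they can split into two groups of two in Case 2.

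\medskip
\noindent{\bf Proof of Proposition \ref{prop:single} (ii).} Combine Lemma \ref{lem:three} with \eqref{twoplans} and \eqref{weak}.\qed

\subsection{Constraints which depend on the initial state}

\begin{Lemma}\label{lem:moving}
Suppose that $x\mapsto V_x$ is not constant. Every total family $\Cc$ of payoffs has a mixture which admits an obstruction. Under Assumption \ref{ass:Haar}, the obstruction can be chosen balanced.
\end{Lemma}

\begin{proof}
(i) There are an interior point $x_0$ and an index $l$ such that $\partial_xu_l(x_0,\cdot)\notin V_{x_0}$. Suppose otherwise, and let $L_j(x,\cdot)$ be the Lagrange basis of $V_x$ for a fixed set of nodes which is unisolvent near a given interior point. Then $\partial_xL_j(x,\cdot)$ belongs to $V_x$ and vanishes at the nodes, so it is zero. Hence $V_x$ is constant on the interior of $I$, and on $I$ by continuity, a contradiction.

Set $W_x:=V_x+\R\,\partial_xu_l(x,\cdot)$, so that $\dim W_{x_0}=r+1$. We can find an open interval $I_0\ni x_0$ in $I$, and disjoint non-trivial compact intervals $K_0,\ldots,K_r\subset J$, such that every choice of one point in each $K_j$ is unisolvent for $W_x$, for all $x\in I_0$. Under Assumption \ref{ass:Haar}, we also require every such choice to be surrounding at all $x\in I_0$. This is possible because the unisolvent tuples are dense, while the surrounding ones form an open set which is non-empty by Lemma \ref{lem:nodes} (i).

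(ii) We now choose the mixture. Let $O_j$ be the set of $x\in I_0$ such that, for some $c\in\Cc$, the function $c_x(x,\cdot)$ agrees on $K_j$ with no element of $W_x$. By analyticity, the restriction of $W_x$ to $K_j$ has dimension $r+1$. Hence $O_j$ is open.

It is also dense in $I_0$. Suppose that an open interval $N\subset I_0$ misses $O_j$. After shrinking $N$, we find $p_0,\ldots,p_r\in K_j$ which are unisolvent for all $W_x$, $x\in N$. Fix another point $p\in K_j$. There are smooth functions $b_i$ such that $\tau_x:=\delta_p-\sum_ib_i(x)\delta_{p_i}$ annihilates $W_x$. For a non-zero $\chi\in C_c^\infty(N)$ and every $c\in\Cc$,
$$
0=\int\chi(x)\,\tau_x\big(c_x(x,\cdot)\big)\,dx=-\int\big[\partial_x(\chi(x)\tau_x)\big]\big(c(x,\cdot)\big)\,dx .
$$
The last measure is not zero, since its part on $\{y=p\}$ is $\chi'(x)dx$. This contradicts the totality of $\Cc$.

Pick $\bar x\in\bigcap_jO_j$ and corresponding payoffs $c_0,\ldots,c_r\in\Cc$. Complete them into a total sequence in $\Cc$, and form a mixture $c=\sum_nt_nc_n$. For each $j$, the values of $(t_0,\ldots,t_r)$ for which $g:=c_x(\bar x,\cdot)$ agrees on $K_j$ with an element of $W_{\bar x}$ lie in a proper affine subspace. We choose positive weights outside these $r+1$ subspaces.

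(iii) Fix $y_j\in K_j$, and let $w_0\in W_{\bar x}$ interpolate $g$ at $y_0,\ldots,y_r$. By (ii), the function $w:=g-w_0$ is non-zero at some $y_j'\in K_j$. By unisolvence, a small change of $w_0$ makes $w(y_j)w(y_j')<0$ for all $j$. Let $n:=r+2$, and fix $\eta>0$ such that $w(K_j)\supset[0,2\eta n]$ for all $j$.

Write $w_0=\sum_{j=0}^k\alpha_ju_j(\bar x,\cdot)+\beta\,\partial_xu_l(\bar x,\cdot)$, and define
$$
v(x,\cdot):=(x-\bar x)\sum_{j=0}^k\alpha_ju_j(x,\cdot)+\beta u_l(x,\cdot)\in V_x ,
$$
so that $\partial_xv(\bar x,\cdot)=w_0$. For $1\le i\le n$, set $x_i:=\bar x+i\eps$ and $f_i:=(c-v)(x_i,\cdot)-\eps\eta i^2$. As $\eps\searrow0$,
$$
\eps^{-1}\big(f_i-(c-v)(\bar x,\cdot)\big)\longrightarrow iw-\eta i^2\quad\mbox{uniformly on } J .
$$
At a point where $w=2\eta i$, the $i$-th limit is strictly larger than the others. Thus, for small $\eps$, each $K_j$ contains $n$ points at which $f_1,\ldots,f_n$ are respectively the unique maximum. By connectedness, between two neighboring such points there is a point where the maximum is attained at least twice.

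Let $S$ consist of these $2n-1$ points in each $K_j$, and let $\Gamma$ be the contact set of all $(x_i,y)$ with $y\in S$ and $f_i(y)=\max_{i'}f_{i'}(y)$. The signed measures on $\Gamma$ with zero second marginal form a space of dimension
$$
|\Gamma|-|S|\ge(r+1)(n-1)=rn+1 .
$$
The conditions $\sigma_i\in V_{x_i}^\perp$ amount to $rn$ linear equations. So $\Gamma$ carries an exchange. Each section $S_i$ meets every $K_j$, which shows that the obstruction is balanced under Assumption \ref{ass:Haar}.
\end{proof}

\subsection{A single constraint}

In this subsection, $V_x=V=\Span\{1,s\}$, where $s$ is analytic and non-constant.

\begin{Lemma}\label{lem:twotoone}
If some continuous $c$ has no obstruction, then $s$ is at most two-to-one.
\end{Lemma}

\begin{proof}
Fix $x\ne x'$, and let $f:=c(x',\cdot)-c(x,\cdot)$. If $f$ agrees with an element of $V$ on a finite set $S$, then $\{x,x'\}\times S$ is a contact set. Such a set $S$ cannot carry a non-zero measure annihilating $V$. It follows that the map $(s,f)$ is injective, and that $D_f$ does not vanish at an increasing triple whose $s$-values are not all equal.

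Suppose that $D_f$ takes both signs on increasing triples. Join two triples with opposite signs by a polygonal path of increasing triples which moves one coordinate at a time. The level sets of $s$ are finite. So, after a small change of the finitely many coordinates involved, the three $s$-values are distinct at each corner. Along each edge, the two fixed coordinates then have distinct $s$-values, and $D_f$ cannot vanish. This is a contradiction. Changing $f$ into $-f$ if necessary, we conclude that $D_f\ge0$ on increasing triples.

Suppose now that $s$ takes the value $a$ at $y_1<y_2<y_3$. The numbers $\phi_j:=f(y_j)$ are distinct. Choose $y\in(y_1,y_2)$ with $b:=s(y)-a\ne0$. Then
$$
D_f(y_1,y,y_3)=b(\phi_3-\phi_1)\ge0,\qquad D_f(y,y_2,y_3)=b(\phi_2-\phi_3)\ge0,
$$
so $\phi_3$ lies between $\phi_1$ and $\phi_2$. Choose $y'\in(y_2,y_3)$ with $b':=s(y')-a\neq0$. Then
$$
D_f(y_1,y',y_3)=b'(\phi_3-\phi_1)\ge0,\qquad D_f(y_1,y_2,y')=b'(\phi_1-\phi_2)\ge0,
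$$
so $\phi_1$ lies between $\phi_2$ and $\phi_3$. These two conclusions are incompatible.
\end{proof}

\begin{Lemma}\label{lem:noncrossing}
If $s$ is at most two-to-one, no payoff $c\in\Cc_s$ has an obstruction.
\end{Lemma}

\begin{proof}
Suppose that $\sigma$ is an exchange on a contact set with functions $f_i$. Call \emph{rows} the supports of the non-zero $\sigma_i$, counted with their index $i$, and call \emph{nodes} the points of their union. Each node belongs to at least two rows, since $\sum_i\sigma_i=0$. Each row has at least two points, and $s$ is constant on a row with exactly two points, since $\sigma_i$ annihilates $1$ and $s$.

For $x_i<x_l$, integrating the definition of $\Cc_s$ in $x$ shows that $g:=f_l-f_i$ satisfies $D_g>0$ on increasing triples. Moreover $g\le0$ on row $i$ and $g\ge0$ on row $l$. This has two consequences.

(a) \emph{Two rows have at most two common points, and a row with two points is not contained in another row.} Indeed, $g$ vanishes at the common points. Three zeros, or two zeros with the same $s$-value, would make $D_g$ vanish at some increasing triple.

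(b) \emph{There are no points $y_1<y_2<y_3<y_4$ belonging alternately to two rows.} Indeed, expanding a determinant with two equal columns gives $\sum_j(-1)^jD^{(j)}g(y_j)=0$, where $D^{(j)}>0$ is the value of $D_g$ at the triple which omits $y_j$. If the signs alternate weakly, then $g$ vanishes at all four points, which is impossible.

Consider the intervals $[y,y']$ whose endpoints belong to a common row and which have a node in their interior. If there is none, each row is a pair of consecutive nodes. The smallest node then belongs to two identical rows, which contradicts (a). So we can choose such an interval $[y,y']$ which is minimal for inclusion.

A row which meets $(y,y')$ and does not contain both endpoints is included in $[y,y']$, by (b). By minimality, it is a pair of consecutive nodes.

Suppose that some row contains $y$, $y'$ and a point $p$ between them. By minimality, $p$ is the only node in $(y,y')$. A second row through $p$ then either contains $\{y,p,y'\}$, or is one of the pairs $\{y,p\}$ and $\{p,y'\}$. Each possibility contradicts (a).

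Hence all rows meeting $(y,y')$ are pairs of consecutive nodes. A node in $(y,y')$ belongs to two such pairs, which are different by (a). Then $s$ takes the same value at three points, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:folded}.} (i) We first reduce $s$ to a normal form. It has finitely many turning points in the interior of $J$, and is strictly monotone between them. An interior local maximizer is the unique global maximizer, since otherwise the values slightly below the local maximum would be taken three times. The same holds for minimizers. So there are at most two turning points.

An affine change of $s$ and an increasing homeomorphic change of the variable $y$ therefore reduce $s$ to $y$, $y^2$ or $\cos y$. In the last case the domain is $[\alpha,\beta]$, with $-\pi<\alpha<0$ and $\pi<\beta<2\pi$. Moreover $\beta-\alpha<2\pi$, since $\cos\alpha$ would otherwise be attained at $\alpha$, $-\alpha$ and $\alpha+2\pi$. These changes preserve the notions of payoff and of totality, and they change $\Cc_s$ at most by a sign.

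Let $f$ be $y^2$, $y$ or $\sin y$, respectively. Non-zero elements of $\Span\{1,s,f\}$ have at most two zeros, counted with multiplicity. Hence the ratio of $D_f$ to the Vandermonde determinant, which is a determinant of divided differences, extends to a continuous non-vanishing function on $J^3$. We may assume it positive, replacing $f$ by $-f$ if needed. For a polynomial $p(x,y)$, the corresponding ratio for $p_x(x,\cdot)$ is bounded. So $xf(y)+\eps p(x,y)\in\Cc_s$ for small $|\eps|$, and the span of $\Cc_s$ contains all polynomials.

(ii) Uniqueness follows from (i). For existence, suppose first that $\mu$ and $\nu$ have finite support, so that $\Mc_s(\mu,\nu;m)$ is a polytope. By linear programming duality, all maximizers of a given $c\in\Cc_s$ are carried by one contact set. The difference of two distinct maximizers would be an exchange. So the maximizer is a unique vertex, by Lemma \ref{lem:noncrossing}. A unique maximizing vertex is locally constant in $c$. Since $\Cc_s$ is convex, it is the same for all $c\in\Cc_s$.

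In the general case, partition $I$ into finitely many intervals of length at most $1/n$, and choose one point in each. Take a finite grid in $J$ of mesh at most $1/n$, containing the endpoints and the turning points of $s$. Given $(X,Y)$ with law $\Q\in\Mc_s(\mu,\nu;m)$, let $X_n$ be the point chosen in the interval containing $X$. Let $Y_n$ be one of the endpoints of the grid cell containing $Y$, drawn with probabilities depending only on $Y$, so that $\E[s(Y_n)|X,Y]=s(Y)$. This is possible because $s$ is monotone on each cell.

Let $\Q_n$ be the law of $(X_n,Y_n)$. Then $\Q_n\to\Q$ weakly, and the data of $\Q_n$ depend only on $(\mu,\nu,m)$. Let $\P_n$ be the common maximizer for these finite data, and $\P_*$ the limit of a convergent subsequence. Then $\P_*\in\Mc_s(\mu,\nu;m)$. Passing to the limit in $\P_n(c)\ge\Q_n(c)$ gives $\P_*(c)\ge\Q(c)$ for all $\Q\in\Mc_s(\mu,\nu;m)$ and all $c\in\Cc_s$.

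Part (iii) is proved in Section \ref{sect:graphs}.\qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:general}}

Suppose that there is a Brenier class and that Assumption \ref{ass:Haar} holds, or that there is a strong Brenier class. By Lemmas \ref{lem:obstruction} and \ref{lem:moving}, the space $V_x$ is independent of $x$. By Lemmas \ref{lem:obstruction} and \ref{lem:three}, we then have $k\le1$.

If $k=1$, we can write $V_x=\Span\{1,s\}$ and $u(x,y)=a(x)(s(y)-m(x))$, where $a$ does not vanish because $\dim V_x=2$. In the setting of Theorem \ref{thm:main}, the Haar condition shows that $s'$ does not vanish. In the setting of Theorem \ref{thm:general}, Lemmas \ref{lem:obstruction} and \ref{lem:twotoone} show that $s$ is at most two-to-one.

Conversely, the case $k=0$ is Theorem \ref{thm:known} (i). In the remaining cases, the constraint amounts to prescribing $\E[s(Y)|X]$, and $\Cc_s$ has the required property by Theorem \ref{thm:folded} (i)--(ii).\qed

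\subsection{Proof of Theorem \ref{thm:smooth}}

Let $(U_n)$ be a countable base of non-empty open subsets of $C^\infty([0,1]^2)$. Choose disjoint intervals $J_n=[z_n-4\eps_n,z_n+4\eps_n]\subset(0,1)$ with $z_n\searrow0$. We build in each $J_n$ a pair of marginals which disqualifies $U_n$.

(i) Let $m^n\in\R^k$ be the vector of the first $k$ moments of the uniform law on $[-\eps_n,\eps_n]$. The constraint $u-m^n$ satisfies Assumptions \ref{ass:analytic} and \ref{ass:Haar} on the rectangle
$$
[z_n-\eps_n,z_n+\eps_n]\times[z_n-3\eps_n,z_n+3\eps_n].
$$
Indeed, $V_x$ is the space of polynomials of degree at most $k$. For $\xi\neq0$, the non-zero polynomial $\xi\cdot(u(x,\cdot)-m^n)$ has zero integral over $[x-\eps_n,x+\eps_n]$, so it changes sign; this gives interiority.

Fix $c\in U_n$. Lemma \ref{lem:three} provides a balanced obstruction for $c$ in this rectangle, and then $\P$ and $\sigma$ as in \eqref{twoplans}. Choose a polynomial $p$ with $\sigma(p)\ne0$, and scale it so that $c\pm p\in U_n$.

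(ii) For $0<\delta<\eps_n$, let $\kappa^\delta$ be the law of $(Z,Z)$, where $Z$ has a smooth density supported in $[-\delta,\delta]$. Since $u$ depends only on $y-x$, the measures $(\P\pm\sigma)*\kappa^\delta$ belong to the same set $\Mc_u(\mu^\delta,\nu^\delta;m^n)$. The marginals $\mu^\delta,\nu^\delta$ have smooth densities supported in $J_n$.

Suppose that, along a sequence $\delta\to0$, this set contains a common maximizer $\Q^\delta$ of $c+p$ and $c-p$. A limit point $\Q$ has the same data as $\P$. Since $\sigma(c)=0$, it satisfies
$$
\Q(c\pm p)\ge\P(c\pm p)+|\sigma(p)| .
$$
Averaging the two inequalities contradicts \eqref{weak}. We fix $\delta$ for which there is no common maximizer, and denote the corresponding marginals by $\mu_n,\nu_n$.

(iii) Let $\mu:=\sum_n\alpha_n\mu_n$ and $\nu:=\sum_n\alpha_n\nu_n$. Here the weights $\alpha_n>0$ sum to one, and decrease fast enough for both series of densities to converge in $C^\infty$. Set $m:=m^n$ on $J_n$, and $m:=0$ elsewhere. Then $m_1=0$ and $\Mc_u(\mu,\nu;m)\neq\emptyset$.

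Let $\Q$ belong to this set, and let $b$ lie strictly between two consecutive intervals $J_n$. As $\mu_n$ and $\nu_n$ have the same mean, $\E^\Q|Y-b|=\E^\Q|X-b|$. Equality in the conditional Jensen inequality forces $X$ and $Y$ to be on the same side of $b$, almost surely. Hence $\Mc_u(\mu,\nu;m)$ consists exactly of the sums $\sum_n\alpha_n\Q_n$ with $\Q_n\in\Mc_u(\mu_n,\nu_n;m^n)$. The $n$-th component of a common maximizer for $U_n$ would contradict (ii). Since every non-empty open set contains some $U_n$, the proof is complete.\qed

\section{Complement: The Number of Graphs}
\label{sect:graphs}

We prove Proposition \ref{prop:single} (i) and Theorem \ref{thm:folded} (iii) together. Let $(e_0,\ldots,e_k)$ be $(1,y,\ldots,y^k)$ in the first case, and $(1,s)$ in the second case, where we fix some $c\in\Cc_s$. For $x<x'$, set $f^{x,x'}:=c(x',\cdot)-c(x,\cdot)$. In both cases, the determinant with rows $(e_0,\ldots,e_k,f^{x,x'})(y_j)$ is positive for $y_0<\cdots<y_r$.

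Let $K_0<\cdots<K_r$ be disjoint compact intervals, and let $\kappa_j$ be a probability measure on $K_j$. Integrate the determinant against $\kappa_0\otimes\cdots\otimes\kappa_r$, and expand along its last column. This gives bounded cofactors $a_j$, with $a_j$ independent of $\kappa_j$, such that
\begin{equation}\label{cofactors}
\rho:=\sum_ja_j\kappa_j\quad\mbox{annihilates } e_0,\ldots,e_k,\quad\mbox{and}\quad\rho(f^{x,x'})>0 .
\end{equation}

Let $\P=\mu(dx)\P_x(dy)$ be a maximizer of $c$; one exists by compactness. Suppose that $\P_x$ has more than $r$ support points for a set of $x$ of positive $\mu$-measure. Using intervals with rational endpoints, intersected with $J$, we find $K_0<\cdots<K_r$, a number $\eta>0$ and a set $A$ with $\mu(A)>0$, such that $\P_x(K_j)\ge\eta$ for all $x\in A$ and all $j$. In the second case, among three points there is always one whose $s$-value differs from the two others. So we may also require that some $s(K_{j_0})$ be disjoint from the two other sets $s(K_j)$.

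For $x<x'$ in $A$, take for $\kappa_j$ the normalized restriction to $K_j$ of $\P_x$ if $a_j>0$, and that of $\P_{x'}$ otherwise. This rule is not circular. In the first case, each $a_j$ is, up to a fixed sign, an average of Vandermonde determinants, so its sign is known in advance. In the second case, the signs of the two cofactors with $j\ne j_0$ are known in advance, by the choice of $K_{j_0}$. They determine the two corresponding measures $\kappa_j$, which in turn determine $a_{j_0}$.

The resulting measure $\rho^{x,x'}$ is Borel in $(x,x')$. For some constant $C$, its positive part is at most $C\P_x$, and its negative part is at most $C\P_{x'}$. Therefore
$$
\P+\eps\iint_{\{x,x'\in A:\ x<x'\}}(\delta_{x'}-\delta_x)\otimes\rho^{x,x'}\,\mu(dx)\mu(dx')
$$
is a positive measure for small $\eps>0$. By \eqref{cofactors}, it has the same data as $\P$. As $\mu$ is atomless, the domain of integration has positive measure, so the value of $c$ is strictly larger. This contradicts the optimality of $\P$. Thus $\P_x$ has at most $r$ support points for $\mu$-a.e.\ $x$, which proves Theorem \ref{thm:folded} (iii).

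Finally, in the polynomial case, apply this conclusion to the average of two maximizers. For $\mu$-a.e.\ $x$, their conditional laws are carried by a common set of at most $k+1$ points, and have the same moments up to order $k$. They are therefore equal, which completes the proof of Proposition \ref{prop:single} (i).\qed

\begin{thebibliography}{99}

\bibitem{BG} M. Beiglb\"ock and C. Griessler, A land of monotone plenty, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 19 (2019).

\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner, Model-independent bounds for option prices: a mass transport approach, \emph{Finance Stoch.} 17 (2013).

\bibitem{BJ} M. Beiglb\"ock and N. Juillet, On a problem of optimal transport under marginal martingale constraints, \emph{Ann. Probab.} 44 (2016).

\bibitem{BJ2} M. Beiglb\"ock and N. Juillet, Shadow couplings, \emph{Trans. Amer. Math. Soc.} 374 (2021).

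\bibitem{BNT} M. Beiglb\"ock, M. Nutz and N. Touzi, Complete duality for martingale optimal transport on the line, \emph{Ann. Probab.} 45 (2017).

\bibitem{CCG} G. Carlier, V. Chernozhukov and A. Galichon, Vector quantile regression: an optimal transport approach, \emph{Ann. Statist.} 44 (2016).

\bibitem{CMS} G. Carlier, H. Malamut and M. Sylvestre, Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization, arXiv:2511.16211.

\bibitem{DS} H. Davenport and A. Schinzel, A combinatorial problem connected with differential equations, \emph{Amer. J. Math.} 87 (1965).

\bibitem{Fenchel} W. Fenchel, \"Uber Kr\"ummung und Windung geschlossener Raumkurven, \emph{Math. Ann.} 101 (1929).

\bibitem{GHT} A. Galichon, P. Henry-Labord\`ere and N. Touzi, A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options, \emph{Ann. Appl. Probab.} 24 (2014).

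\bibitem{HT} P. Henry-Labord\`ere and N. Touzi, An explicit martingale version of Brenier's theorem, arXiv:1302.4854; revised version in \emph{Finance Stoch.} 20 (2016).

\bibitem{HN} D. Hobson and D. Norgilas, A construction of the left-curtain coupling, arXiv:2102.10549.

\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{KCW} A. Kolotilin, R. Corrao and A. Wolitzky, Persuasion and matching: optimal productive transport, arXiv:2311.02889.

\bibitem{NS} M. Nutz and F. Stebegg, Canonical supermartingale couplings, \emph{Ann. Probab.} 46 (2018).

\bibitem{NST} M. Nutz, F. Stebegg and X. Tan, Multiperiod martingale transport, \emph{Stochastic Process. Appl.} 130 (2020); arXiv:1703.10588.

\bibitem{NW} M. Nutz and R. Wang, The directional optimal transport, \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{RR} S. T. Rachev and L. R\"uschendorf, \emph{Mass Transportation Problems}, Vol.~I, Springer, 1998.

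\bibitem{Zaev} D. Zaev, On the Monge-Kantorovich problem with additional linear constraints, arXiv:1404.4962.

\bibitem{Ziegler} G. M. Ziegler, \emph{Lectures on Polytopes}, Springer, 1995.

\end{thebibliography}

\end{document}
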